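# Heterogeneity Costs log M Bits per Entry: Tight Communication Bounds for Spectral Federated Learning with Unlimited Local Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated versions of Muon save communication through compression and local steps. The recent FedCALM method uses both and needs no bound on the dissimilarity of client gradients. However, its guarantee is proportional to the smoothness constant $L_*$ of the individual clients, which can exceed the constant $L$ of the objective by any factor. We determine how far this can be improved. For $M$ clients, $L_*\ge\sqrt M L$, initial gap $\Delta$ and a large enough $d_1\times d_2$ model, reaching nuclear gradient norm $\varepsilon$ takes

$$
\Theta\left(d_1d_2\left[\log M+\frac{L\Delta}{\varepsilon^2}\log\left(2+\min\left\{\frac{L_*^2}{ML^2},\,M\right\}\right)\right]\right)
$$

bits per client. In particular, client smoothness can be dropped altogether, at a price of $\Theta(\log M)$ bits per entry per step. The lower bound holds for every randomized interactive protocol, even if each client knows its whole loss function and has unlimited computing power.

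## 1 Introduction

In Federated Learning (FL) [1], $M$ clients hold private losses $f_i$, and a server coordinates the solution of

$$
\min_{x\in\mathbb R^{d_1\times d_2}}\left[f(x)=\frac1M\sum_{i=1}^M f_i(x)\right].
$$

Traffic from the clients is usually the scarce resource. Compression shortens their messages, and local steps let them speak less often. Both remedies are harder to use when the clients differ.

Bystrov et al. [2] combine both remedies with the spectral optimizer Muon [3]. Their method FedCALM converges without a bound on $\nabla f_i-\nabla f$. With exact gradients and exact orthogonalization, it needs one uncompressed exchange followed by $\mathcal O(\beta^2L_*\Delta/\varepsilon^2)$ compressed rounds. Here $\beta$ is the compression parameter and $L_*$ bounds the smoothness of every $f_i$.

Heterogeneity survives in this guarantee in two places. The first exchange sends gradients of unbounded size, so its length in bits is uncontrolled. More seriously, adding functions with zero sum to the $f_i$ leaves $f$ unchanged but can make $L_*$ arbitrarily large. We ask how much of this dependence is necessary when any encoding and any amount of local work are allowed.

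## 2 Related Works

### 2.1 Methods for Communication Compression

EF21 [4] tracks each client gradient separately, so its rate depends on client smoothness. Another approach encodes only the sum. It originates with Körner and Marton [5] and was extended to Gaussian sources by Krithivasan and Pradhan [6]. Modular arithmetic also appears in secure aggregation [7] and mean estimation [8]. Our algorithm adapts this known idea to the nuclear norm.

### 2.2 Local Steps and Spectral Methods in FL

SCAFFOLD [9] corrects local steps with control variates, and SCAFCOM [10] adds compression. FedMuon [11] brings control variates to Muon, while [12, 13] bring compression. FedCALM [2] has both. All these analyses assume a smoothness condition on the individual clients.

### 2.3 Lower Bounds

Non-convex oracle lower bounds rest on chain constructions [14, 15]. Their compressed versions [16, 17] prescribe a class of compressors and restrict how iterates are formed. They do not cover arbitrary encodings.

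Bounds in bits for arbitrary protocols are known for convex problems [18, 19, 20] and for discrete local search [21]. The cost of a single addition is studied in [22, 23]. None of these works gives the product of the model size, the iteration count and $M\log M$.

## 3 Contribution

- We prove a lower bound on the bits needed to find a stationary point. It allows unlimited local computation, interaction, shared randomness and free broadcasts by the server.
- We match it up to an absolute constant for all $L_*\in[\sqrt ML,\infty]$. The optimal dependence on $L_*$ is logarithmic and stops growing at $L_*=ML$.
- We show that unbounded gradient dissimilarity alone costs $\Omega(d_1d_2\log M)$ bits per client, even when all clients have the same Hessian.

## 4 Main Results

### 4.1 Preliminaries

**Matrix norms.** We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms, and $|\cdot|$ for the Euclidean norm of a vector. Put $D=d_1d_2$ and $\rho=\sqrt{\min(d_1,d_2)}$, so that $\|x\|_*\le\rho\|x\|_F$. The case $d_1=1$ is ordinary Euclidean optimization. All implicit constants are absolute.

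**LMO.** The linear minimization oracle returns a matrix with $\|\operatorname{lmo}(g)\|\le1$ and $\langle g,\operatorname{lmo}(g)\rangle=-\|g\|_*$.

**Assumptions.** There are $M\ge2$ clients with differentiable losses. We call an instance *admissible* if it satisfies the following two assumptions.

**Assumption 1.** For all $x,y$ and $i$,

$$
\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad \|\nabla f_i(x)-\nabla f_i(y)\|_*\le L_*\|x-y\|.
$$

We allow $L_*=\infty$, which removes the second condition.

**Assumption 2.** The function $f$ attains its minimum, and $f(0)-\min f\le\Delta$.

**Communication.** As in [2], we count the bits sent by the clients.

**Definition 1.** In a *protocol*, all parties see a shared random string and all bits sent so far. These determine who sends the next bit, when to stop, and the output $\hat x$. A bit sent by client $i$ is an arbitrary measurable function of this public information and of the whole function $f_i$.

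**Definition 2.** A protocol *solves the problem with $b$ bits per client* if, on every admissible instance, it sends at most $Mb$ bits in expectation and $\|\nabla f(\hat x)\|_*\le\varepsilon$ with probability at least $2/3$.

Throughout, we write

$$
\ell=\ln\left(2+\min\left\{\frac{L_*^2}{ML^2},\,M\right\}\right).
$$

### 4.2 Motivation

**Tracking the sum.** Client gradients may jump between rounds, but their sum moves slowly. An additive hash lets the server recover the change of the sum without recovering any summand. Since rounding errors accumulate over clients, this takes order $\log M$ bits per entry.

**Keys and locks.** To show that this cost recurs at every step, we build a chain with $T\asymp L\Delta/\varepsilon^2$ links. Half of the clients hold additive shares of noisy *keys*. The other half hold exponentially many *locks*. Passing a link means finding the lock that matches the current key.

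**Unlimited local work.** A client that knows its whole loss could read an ordinary chain to its end. We therefore surround each true item with decoys that have the same distribution. Only a match between the two groups identifies a true item.

**Adding up the links.** If one lock is removed, the rest of the chain cannot be found. A successful protocol must therefore learn much about every key. Gaussian isoperimetry shows that it then also learns the noise in every key. Information about independent noises adds up, and each unit costs order $M\ell$ bits.

### 4.3 Algorithm

Let $\mathcal Z(u)$ be the set of integer matrices with nuclear norm at most $u\rho\sqrt D$. Lemma 2 in the appendix gives an additive map $\operatorname{hash}_u$ into a cyclic group. It is injective on $\mathcal Z(u)$, and its values take $\mathcal O(D\log(2+u))$ bits.

> **Algorithm 1: HashMuon**
>
> **Parameters:** $\eta=\frac{\varepsilon}{9L}$, $\ R=\left\lceil\frac{54L\Delta}{\varepsilon^2}\right\rceil$, $\ \delta=\frac{\sqrt ML\eta}{\rho\sqrt D}$, $\ u_0=3M\sqrt R$, and $u_r=\min\left\{3M,\,2+\frac{L_*}{\sqrt ML}\right\}$ for $r\ge1$.
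>
> **Initialize:** $x^0=0$, $z_i^{-1}=0$, $Z^{-1}=0$.
>
> **For** $r=0,\dots,R-1$:
>
> 1. Client $i$ rounds each entry of $\nabla f_i(x^r)/\delta$ to an adjacent integer, independently and without bias, and obtains $z_i^r$.
> 2. It sends $\operatorname{hash}_{u_r}(z_i^r-z_i^{r-1})$.
> 3. If $u_r\ge3M$, the server adds the messages and decodes the sum in $\mathcal Z(u_r)$. Otherwise, it decodes each message in $\mathcal Z(u_r)$ and adds the results. It adds the outcome to $Z^{r-1}$ to get $Z^r$.
> 4. The server broadcasts $x^{r+1}=x^r+\eta\operatorname{lmo}(Z^r)$.
>
> **Return** one of $x^0,\dots,x^{R-1}$ uniformly at random.

**Theorem 1.** *If $L\Delta\ge\varepsilon^2$, then Algorithm 1 solves the problem with*

$$
\mathcal O\left(D\log M+D\,\ell\,\frac{L\Delta}{\varepsilon^2}\right)\quad\text{bits per client.}
$$

**Discussion.** The round complexity is that of uncompressed Muon on $f$. Since $\ell=\mathcal O(\log M)$, the guarantee holds for arbitrary differentiable clients, and it includes the first exchange.

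### 4.4 Lower Bound

Our main result is that no protocol does better.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Suppose that*

$$
L_*\ge\sqrt ML,\qquad \frac{L\Delta}{\varepsilon^2}\ge C_1,\qquad D\ge C_1\frac{L\Delta}{\varepsilon^2}\ln(DM).
$$

*Then every protocol that solves the problem needs*

$$
\Omega\left(D\log M+D\,\ell\,\frac{L\Delta}{\varepsilon^2}\right)\quad\text{bits per client.}
$$

*The first term is already necessary for quadratic clients with a common Hessian.*

Both theorems are proved in the appendix.

**Discussion.** Apart from the first exchange, the optimal cost per unit of $L\Delta/\varepsilon^2$ is as follows.

| Client smoothness | Bits per entry per client |
|---|---|
| $L_*=\sqrt ML$ | $\Theta(1)$ |
| $\sqrt ML\le L_*\le ML$ | $\Theta\big(\log(2+L_*^2/(ML^2))\big)$ |
| $ML\le L_*\le\infty$ | $\Theta(\log M)$ |

Thus the linear factor $L_*$ in the FedCALM guarantee can be made logarithmic, and even removed. However, no method with a bounded number of bits per entry can keep the rate of Muon under arbitrary heterogeneity as $M$ grows. Local steps do not change this, because Algorithm 1 uses none and the lower bound allows any number.

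The theorem also applies under the assumptions of [2], which involve only $L_*$. Taking $L=L_*/\sqrt M$ shows that, for a fixed number of clients, every combination of compression and local steps sends $\Omega(DL_*\Delta/\varepsilon^2)$ bits. Stochastic methods are covered too, since an exact gradient is a valid stochastic one.

## 5 Limitations

The lower bound needs the model size to exceed the iteration count by a logarithmic factor. We do not give matching bounds for $L_*<\sqrt ML$ with growing $M$. Algorithm 1 decodes by exhaustive search, so it establishes the bit complexity but is not a practical optimizer.

## 6 Conclusion

We determined the bit complexity of high-dimensional spectral FL for strongly heterogeneous clients. Smoothness of the average loss is enough for convergence. Dropping client smoothness costs $\Theta(\log M)$ bits per entry at every step, and neither compression nor local computation can reduce that cost.

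## References

1. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
2. D. Bystrov, G. Chirkov, D. Medyakov, D. Bylinkin, A. Beznosikov. Bridging compressed communication and local steps via spectral method in federated learning. arXiv:2610.23434.
3. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
4. P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.
5. J. Körner, K. Marton. How to encode the modulo-two sum of binary sources. IEEE Trans. Inf. Theory, 1979.
6. D. Krithivasan, S. Pradhan. Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function. arXiv:0707.3461.
7. K. Bonawitz et al. Federated learning with autotuned communication-efficient secure aggregation. Asilomar, 2019.
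8. P. Davies et al. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.
9. S. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
10. X. Huang, P. Li, X. Li. Stochastic controlled averaging for federated learning with communication compression. ICLR, 2024.
11. Y. Takezawa et al. FedMuon: Federated learning with bias-corrected LMO-based optimization. 2025.
12. K. Gruntkowska et al. Error feedback for Muon and friends. arXiv:2510.00643.
13. X. Qian et al. Communication-efficient Gluon in federated learning. arXiv:2604.10689.
14. Y. Carmon et al. Lower bounds for finding stationary points I. Math. Program., 2020.
15. Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
16. X. Huang et al. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
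17. A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
18. J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
19. J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
20. M. Ghadiri et al. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
21. Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC, 2019.
22. E. Viola. The communication complexity of addition. Combinatorica, 2015.
23. Y. Yang, Z. Xiong. Distributed compression of linear functions: Partial sum-rate tightness and gap to optimal sum-rate. IEEE Trans. Inf. Theory, 2014.
24. S. Artstein-Avidan, A. Giannopoulos, V. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.
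25. Y. Polyanskiy, Y. Wu. *Information Theory: From Coding to Learning*. Cambridge, 2025.
26. A. Wagner, S. Tavildar, P. Viswanath. Rate region of the quadratic Gaussian two-encoder source-coding problem. IEEE Trans. Inf. Theory, 2008.
27. R. Eldan, J. Lee. Regularization under diffusion and anticoncentration of the information content. Duke Math. J., 2018.
28. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
29. A. Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci., 1992.

## Appendix A: Proofs

We use the following standard facts [24, 25]. Here $G$ is standard Gaussian, $\gamma$ is its law, and $\bar\Phi$ is the upper tail of $\mathcal N(0,1)$. Entropies are in nats.

- **(F1)** For a matrix $G$, we have $\mathbb E\|G\|\le2\sqrt D/\rho$ and $\mathbb E\|G\|_F\ge\sqrt{D/2}$. In $\mathbb R^d$, we have $\Pr[|G|>2\sqrt d]\le e^{-d/2}$ and $\Pr[|G|^2<d/2]\le e^{-d/16}$.
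- **(F2, Urysohn)** The unit ball of a norm on $\mathbb R^D$ with dual norm $\mathsf n^\circ$ satisfies $\operatorname{vol}^{1/D}\le\sqrt{2\pi e/D}\;\mathbb E\,\mathsf n^\circ(G)/\mathbb E|G|$.
- **(F3, Dvoretzky–Milman)** For some absolute $c'>0$, if a norm satisfies $\mathsf n\le b|\cdot|$ and $n\le c'(\mathbb E\,\mathsf n(G)/b)^2$, then some linear map $E$ on $\mathbb R^n$ satisfies $|v|/2\le\mathsf n(Ev)\le|v|$.
- **(F4, Gaussian isoperimetry)** If the $\delta$-neighborhood of a set $A$ has measure $\bar\Phi(a)$, then $\gamma(A)\le\bar\Phi(a+\delta)\le e^{-a\delta}\bar\Phi(a)$.
- **(F5)** We have $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Divergence from a product law is at least the sum of the marginal divergences. A law with mean $b$ has divergence at least $|b|^2/(2\tau)$ from $\mathcal N(0,\tau I)$.

**Lemma 1.** *We have $|\mathcal Z(u)|\le(12u+6)^D$. Also, for an absolute $c_0>0$ and each $n\le c_0D$, there is a linear map $E:\mathbb R^n\to\mathbb R^{d_1\times d_2}$ with $|v|/2\le\|Ev\|_*\le|v|$.*

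*Proof.* By (F1) and (F2), the nuclear unit ball has volume at most $(12/(\rho\sqrt D))^D$. The unit cubes centered at the points of $\mathcal Z(u)$ lie in the ball of radius $(u+1/2)\rho\sqrt D$. Comparing volumes gives the first claim.

The inequality $\|G\|_F^2\le\|G\|\|G\|_*$ and Cauchy–Schwarz give $\mathbb E\|G\|_*\ge(\mathbb E\|G\|_F)^2/\mathbb E\|G\|\ge\rho\sqrt D/4$. Now apply (F3) with $b=\rho$. ∎

**Lemma 2.** *For $u\ge1$, there are a prime $p\le2(24u+6)^D$ and an additive map $\mathbb Z^{d_1\times d_2}\to\mathbb Z_p$ that is injective on $\mathcal Z(u)$.*

*Proof.* Choose a prime with $|\mathcal Z(2u)|<p\le2|\mathcal Z(2u)|$. Entries of matrices in $\mathcal Z(2u)$ have magnitude at most $2u\rho\sqrt D$. Counting the multiples of one matrix unit in $\mathcal Z(2u)$ shows that this is less than $p$.

Hence, for a uniform matrix $H$ over $\mathbb Z_p$, each nonzero $Z\in\mathcal Z(2u)$ satisfies $\langle H,Z\rangle\equiv0$ with probability $1/p$. Some $H$ avoids all these events, and $Z\mapsto\langle H,Z\rangle\bmod p$ is the required map. ∎

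### A.1 Proof of Theorem 1

Each client's rounding error has nuclear norm at most $\rho\sqrt D$, and $\|x^r-x^{r-1}\|\le\eta$. For $r\ge1$, Assumption 1 gives

$$
\frac{\|z_i^r-z_i^{r-1}\|_*}{\rho\sqrt D}\le\frac{L_*}{\sqrt ML}+2,\qquad
\frac{\|\sum_i(z_i^r-z_i^{r-1})\|_*}{\rho\sqrt D}\le\sqrt M+2M\le3M.
$$

Smoothness also gives $\|\nabla f(0)\|_*\le\sqrt{2L\Delta}$. Thus $\sum_iz_i^0$ lies in $\mathcal Z(\sqrt{3MR}+M)\subset\mathcal Z(u_0)$. Decoding is therefore always correct, and $Z^r=\sum_iz_i^r$.

Put $g^r=\delta Z^r/M$. The rounding errors are independent with variance at most $1/4$, so

$$
\mathbb E\|g^r-\nabla f(x^r)\|_*\le\frac{\delta\rho\sqrt D}{2\sqrt M}=\frac{L\eta}2.
$$

Smoothness and the LMO identity yield

$$
f(x^{r+1})\le f(x^r)-\eta\|\nabla f(x^r)\|_*+2\eta\|g^r-\nabla f(x^r)\|_*+\frac{L\eta^2}2.
$$

Summing over $r$ gives $\mathbb E\|\nabla f(\hat x)\|_*\le\Delta/(\eta R)+3L\eta/2\le\varepsilon/3$. Markov's inequality gives success probability at least $2/3$. By Lemma 2, each client sends $\mathcal O(D\log(MR)+DR\ell)$ bits, which is the stated bound. ∎

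### A.2 Proof of Theorem 2

For a deterministic protocol, $\Pi$ denotes the transcript and $\Pi_l$ its first $l$ bits. We repeatedly use the *rectangle property*: the inputs that produce a given prefix form a product set across clients.

#### A.2.1 Three auxiliary lemmas

The first lemma prices information about an additively shared Gaussian vector. Splitting off independent noise is a standard device in Gaussian source coding, see [26]. We apply it to subsets of clients of every size.

**Lemma 3.** *Let $G\sim\mathcal N(0,I_n)$ and $\xi_1,\dots,\xi_m\sim\mathcal N(0,\kappa^2I_n)$ be independent, and let $\bar\xi$ be the mean of the $\xi_i$. Client $i$ holds $a_i=G+\xi_i-\bar\xi$. Every deterministic protocol with at most $B$ bits satisfies*

$$
B\ge\frac m2\ln\left(1+\frac{m\kappa^2}{\kappa^2+m^2}\right)V,\qquad V=\mathbb E\big|\mathbb E[G\mid\Pi]\big|^2.
$$

*Proof.* In each coordinate, the covariance $\Sigma$ of $a=(a_1,\dots,a_m)$ satisfies

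$$
\Sigma^{-1}=m^{-2}\mathbf1\mathbf1^\top+\kappa^{-2}(I-\mathbf1\mathbf1^\top/m).
$$

Put $\lambda=m^2/\kappa^2$, $\tau_j=m^2/(j+\lambda)$ for $1\le j\le m$, and $\tau_{m+1}=0$.

For a set $S$ of $j$ clients, $(\Sigma^{-1})_{SS}\preceq I/\tau_j$. Equivalently, $\Sigma\succeq\tau_j\operatorname{diag}(\mathbf1_S)$. We can therefore write $a=b+e$, where $e_i=0$ outside $S$, and the vectors $e_i\sim\mathcal N(0,\tau_jI)$ for $i\in S$ are independent of each other and of $b$. For $i\in S$, define

$$
\theta_{i,j}=\mathbb E\big|\mathbb E[e_i\mid b_i,a_{-i},\Pi]\big|^2.
$$

The law of $(e_i,b_i,a_{-i})$ depends only on $i$ and $j$, so the same holds for $\theta_{i,j}$. Conditioning also on $b$ does not change this quantity, because $e_i$ is independent of $(b,a_{-i})$ and $\Pi$ is a function of $(e_i,b_i,a_{-i})$.

*Step 1: every scale carries information.* By the rectangle property, the $e_i$ are independent given $(b,\Pi)$. Their conditional means are therefore orthogonal in $L^2$. With Jensen's inequality, this gives

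$$
\mathbb E\Big|\mathbb E\Big[\sum_{i\in S}e_i\,\Big|\,\Pi\Big]\Big|^2\le\sum_{i\in S}\mathbb E\big|\mathbb E[e_i\mid b,\Pi]\big|^2\le\sum_{i\in S}\theta_{i,j}.
$$

Gaussian regression gives $\mathbb E[e_i\mid a]=\tau_j(\Sigma^{-1}a)_i$ for $i\in S$. Moreover, $\sum_{i=1}^m(\Sigma^{-1}a)_i=G$. Hence the average of $\mathbb E[\sum_{i\in S}e_i\mid\Pi]$ over all $S$ of size $j$ equals $(j\tau_j/m)\,\mathbb E[G\mid\Pi]$. Averaging the last display and using convexity, we obtain

$$
\sum_{i=1}^m\theta_{i,j}\ge\frac{j\tau_j^2}mV.\tag{1}
$$

*Step 2: the scales add up.* Fix $i$. Write $a_i=b_i^1+\delta_1+\dots+\delta_m$, where the $\delta_j\sim\mathcal N(0,(\tau_j-\tau_{j+1})I)$ are independent of each other and of $(b_i^1,a_{-i})$. Let $\mathcal F_j=(a_{-i},b_i^1,\delta_1,\dots,\delta_{j-1})$ and $e^j=\delta_j+\dots+\delta_m$.

The transcript is a function of $(\mathcal F_j,e^j)$, and $\mathbb E[\delta_j\mid\mathcal F_j,e^j]=(1-\tau_{j+1}/\tau_j)e^j$. Also, $(e^j,a_i-e^j,a_{-i})$ has the law that defines $\theta_{i,j}$. The chain rule and (F5) give

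$$
H(\Pi\mid a_{-i})\ge\sum_jI(\delta_j;\Pi\mid\mathcal F_j)\ge\sum_j\frac{\mathbb E|\mathbb E[\delta_j\mid\mathcal F_j,\Pi]|^2}{2(\tau_j-\tau_{j+1})}\ge\sum_j\frac{\tau_j-\tau_{j+1}}{2\tau_j^2}\,\theta_{i,j}.
$$

Given $a_{-i}$, only the bits of client $i$ contribute entropy. Thus $\sum_iH(\Pi\mid a_{-i})\le B$. By (1),

$$
B\ge\frac V{2m}\sum_jj(\tau_j-\tau_{j+1})=\frac{mV}2\sum_{j=1}^m\frac1{j+\lambda}\ge\frac{mV}2\ln\left(1+\frac m{1+\lambda}\right).\qquad∎
$$

The second lemma says that a smoothed density is steep almost everywhere it is large. It uses the semi-convexity of the log-density, a property also exploited in [27]. From now on, $\sigma=1/20$.

**Lemma 4.** *Let $p(c)=\mathbb E\,\varphi(c+\sigma G)$, where $\varphi\ge0$ is bounded and $\int p\,d\gamma=1$. For every integer $\alpha$ above an absolute constant,*

$$
\int_{\{p\ge e^\alpha,\ |\nabla\ln p|\le\sqrt\alpha/8\}}p\,d\gamma=\mathcal O\big(e^{-\sigma^2\alpha/16}\big).
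$$

*Proof.* The function $\ln p(c)+|c|^2/(2\sigma^2)$ is a log-Laplace transform, so it is convex. For an integer $j\ge\alpha$, put

$$
A=\{e^j\le p<e^{j+1},\ |\nabla\ln p|\le\sqrt j/8\},\qquad\delta=\sigma^2\sqrt j/4.
$$

Suppose $A$ is nonempty. On its $\delta$-neighborhood, convexity gives

$$
\ln p\ge j-\frac{\delta\sqrt j}8-\frac{\delta^2}{2\sigma^2}=j-\frac{\sigma^2j}{16}.
$$

The neighborhood therefore has measure $\bar\Phi(a)\le e^{-j+\sigma^2j/16}$. For large $j$, this forces $a\ge\sqrt j/2$. By (F4), $\gamma(A)\le e^{-\sigma^2j/8}\bar\Phi(a)$, and so $\int_Ap\,d\gamma\le e^{1-\sigma^2j/16}$. Sum over $j\ge\alpha$. ∎

The third lemma is the usual fact that a short transcript says little about a random entry of a long table.

**Lemma 5.** *Two groups of clients with independent inputs run a deterministic protocol of $B$ bits. The input of one group is a function of a table of $n$ independent entries with law $P$ and of variables independent of the table. For a prefix $\pi$ of positive probability, consider the probability that this group's input is consistent with $\pi$. Let $q_\pi(w)$ be the factor by which it is multiplied when a uniformly random entry is overwritten by $w$. Then, for each $l\le B$,*

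$$
\mathbb E\int(1-q_{\Pi_l})_+\,dP\le\sqrt{B/n}.
$$

*Proof.* Condition the table on consistency with $\pi$. Its divergence from $P^{\otimes n}$ is at most $\ln(1/\Pr[\Pi_l=\pi])$, and the average of its marginals is $q_\pi P$. By (F5) and convexity,

$$
\int(1-q_\pi)_+\,dP=\mathrm{TV}(q_\pi P,P)\le\sqrt{\frac{\ln(1/\Pr[\Pi_l=\pi])}{2n}}.
$$

Take expectations and use $H(\Pi_l)\le B$. ∎

#### A.2.2 The hard instance

The instance combines pointer chasing [28] with hidden set intersections [29]. Hiding a descent path from two parties is also the strategy of [21] for discrete local search.

**Parameters.** Let $C_0\ge2$ be the absolute constant of Lemma 6 below. Put

$$
T=\left\lfloor\frac{L\Delta}{400C_0^2\varepsilon^2}\right\rfloor,\qquad d=\left\lfloor\frac{c_0D}2\right\rfloor,\qquad\kappa=\min\left\{\frac{L_*}L,M\right\},\qquad m=\left\lceil\frac M2\right\rceil.
$$

Take a protocol that solves the problem with $b$ bits per client. Truncate or pad it to exactly $B=\lfloor100Mb\rfloor+1$ bits. It still succeeds with probability at least $0.65$ on admissible instances. On other inputs, extend its rules arbitrarily. We may assume $B\le DM^2T$, since otherwise the theorem holds. Set

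$$
N=(100T)^2B,\quad Q=200TN^2,\quad k=\lceil64\ln Q\rceil,\quad J=\lceil e^{d/40}\rceil,\quad\alpha=\lfloor d/200\rfloor.
$$

The numbers $T,B,N,Q$ are at most $(DM)^{\mathcal O(1)}$. For large $C_1$, we thus have $T\ge1$ and $Tk\le d$. We call a quantity *negligible* if it is at most $(DM)^{\mathcal O(1)}e^{-\Omega(d)}$. Each such quantity below is less than $0.01$ once $C_1$ is large.

**Tables.** The *hidden path* $h$ consists of independent uniform symbols $s_1,\dots,s_T\in[Q]$ and independent centers $c_1,\dots,c_{T+1}\sim\mathcal N(0,I_d)$.

For each $t\in[T]$, fill three tables with fresh independent symbols and centers of the same laws. Then *plant* each table by overwriting one entry, at an independent uniform position, as follows.

| Table | Contents | Planted entry |
|---|---|---|
| Keys $\mathsf K_t$ | $N$ pairs (symbol, center) | $(s_t,c_{t+1})$ |
| Marks $\mathsf M_t$ | $N$ symbols | $s_t$ |
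| Locks $\mathsf L_t$ | $J$ pairs (center, symbol) | $(c_t,s_t)$ |

An extra table $\mathsf K_0$ has a single entry, with center $c_1$ and a dummy symbol.

For every key entry, with center $c$, draw fresh $G,\xi_1,\dots,\xi_m\in\mathbb R^d$ as in Lemma 3. Its *shares* are

$$
a_i=c+\sigma(G+\xi_i-\bar\xi),\qquad i\le m.
$$

We write $G_t$ for the noise $G$ of the entry with center $c_t$.

Clients $i\le m$ are the *key holders*. Client $i$ receives the symbol and the $i$-th share of every key entry, but not its center. The other clients are the *lock holders*, and each receives all tables $\mathsf M_t$ and $\mathsf L_t$. Denote this joint law by $\mu$. Given $h$, the inputs of the two groups are independent.

Call the data *good* if the following hold:

- For each $t$, the symbols in $\mathsf K_t$ and $\mathsf M_t$ are all distinct, apart from the two planted copies of $s_t$.
- Every key entry satisfies $|c|,|G|\le2\sqrt d$ and $|\xi_i|\le2\kappa\sqrt d$.
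- Within each $\mathsf L_t$, the centers are at least $\sqrt d$ apart.

The first condition fails with probability at most $2TN^2/Q=0.01$. By (F1), the others fail with probability at most $(NT+1)(m+2)e^{-d/2}+TJ^2e^{-d/16}$, which is negligible. So the data are good with probability at least $0.98$.

**Building blocks.** Choose unit vectors $u_1,\dots,u_Q\in\mathbb R^k$ with pairwise inner products at most $1/4$. Normalized random sign vectors work, since $\binom Q2e^{-k/32}<1$. Define

$$
z_s(v)=5\langle u_s,v\rangle-4|v|.
$$

At most one $z_s(v)$ is positive, because $|u_s+u_{s'}|\le\sqrt{5/2}<8/5$ for $s\ne s'$. For $v\ne0$,

$$
z_s(v)\le\langle u_s,v\rangle,\quad\langle v,\nabla z_s\rangle=z_s,\quad\langle u_s,\nabla z_s\rangle\ge1,\quad|\nabla z_s|\le9,\quad\|\nabla^2z_s\|\le4/|v|.\tag{2}
$$

Fix the following smooth maps.

- $g:\mathbb R\to[0,1]$ vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Put $\psi(z)=\int_{-\infty}^zg$ and $\chi(y)=1-g(5|y|)$.
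- $\phi:\mathbb R\to\mathbb R$ has a compactly supported derivative, with $0\le\phi'\le3$ everywhere and $\phi'=3$ on $[-1,3]$.
- $\operatorname{clip}(y)=\vartheta(|y|)\,y/|y|$, where $\vartheta$ is concave, is the identity on $[0,3]$ and is constant on $[4,\infty)$. This map is 1-Lipschitz. Its values and second derivative are bounded independently of $d$.

**The losses.** The variables are registers $v_1,\dots,v_T\in\mathbb R^k$ and a vector $y\in\mathbb R^d$. Let $\Gamma\ge1$ and $R_0\ge2$ be absolute constants chosen below, and put $\Lambda=6R_0$. Define the gates

$$
\Theta_s(v)=g\big(z_s(v)/R_0\big)^2,\qquad\Theta=\sum_{s=1}^Q\Theta_s,\qquad P_t=1-g\Big(2\sum_{t'\ge t}\Theta(v_{t'})\Big).
$$

By convention, $\Theta_s(v_0)=\Theta(v_0)=1$. The factor $P_t$ is a smooth progress indicator in the style of [15]. Put

$$
\mathrm{Key}_i=\Gamma\sum_{t=1}^TP_t\sum_{(s,a)\in\mathsf K_{t-1}}\Theta_s(v_{t-1})\,\big\langle\operatorname{clip}(y),a_i/\sqrt d\big\rangle,
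$$

$$
\mathrm{Lock}=\sum_{t=1}^TP_t\,\Theta(v_{t-1})\sum_{(c,s)\in\mathsf L_t}\chi\big(y-c/\sqrt d\big)\,\phi(\langle u_s,v_t\rangle).
$$

In the first formula, $(s,a)$ runs over the symbols and shares of the entries. Let $W^{\mathsf K}$, $W^{\mathsf M}$ and $W^{\mathrm{all}}$ denote $\Lambda\sum_{t=1}^T\sum_s\psi(z_s(v_t))$, with $s$ running over the symbols of $\mathsf K_t$, of $\mathsf M_t$ and of $[Q]$, respectively. The losses are

$$
F_i=\frac12\sum_t|v_t|^2+\frac\Gamma2|y|^2+W^{\mathrm{all}}-
\begin{cases}\frac Mm\,(W^{\mathsf K}+\mathrm{Key}_i),&i\le m,\\[2pt]\frac M{M-m}\,(W^{\mathsf M}+\mathrm{Lock}),&i>m.\end{cases}
$$

Each $F_i$ depends only on the input of client $i$. With $\mathrm{Key}=\frac1m\sum_{i\le m}\mathrm{Key}_i$, the average loss is

$$
F=\frac12\sum_t|v_t|^2+\frac\Gamma2|y|^2-\Lambda\sum_{t,s}\omega_{t,s}\,\psi(z_s(v_t))-\mathrm{Key}-\mathrm{Lock}.
$$

For good data, $\omega_{t,s_t}=1$ and $\omega_{t,s}\in\{0,-1\}$ for $s\ne s_t$. The masks $\xi_i$ cancel in $\mathrm{Key}$.

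**Lemma 6.** *We can choose $\Gamma,R_0,C_0$ so that, for all good data,*

$$
|\nabla\mathrm{Lock}|+1\le\Gamma/20,\qquad|\nabla(\mathrm{Key}+\mathrm{Lock})|+1\le R_0,\tag{3}
$$

*$F$ is $C_0$-smooth, each $F_i$ is $C_0\kappa$-smooth, and $F(0)-\min F\le C_0T$.*

*Proof.* The gates $\Theta_s$ have disjoint closed supports, and so do the bumps $\chi(\cdot-c/\sqrt d)$ of one lock table. Near any point, each of $\mathrm{Lock}$, $\mathrm{Key}$ and $\mathrm{Key}_i$ therefore has the form

$$
U=\sum_tP_t\,\theta_{t-1}V_t,\qquad\theta_t=\Theta(v_t).
$$

Here $V_t$ and its first two derivatives are bounded by a number $A$. In the three cases, $A$ is $\mathcal O(1)$, $\mathcal O(\Gamma)$ and $\mathcal O(\Gamma\kappa)$.

Let primes denote derivatives along a unit direction with register components $\zeta_t$. By (2), $|\theta_t'|=\mathcal O(\sqrt{\theta_t}\,|\zeta_t|)$ and $|\theta_t''|=\mathcal O(|\zeta_t|^2)$, uniformly in $R_0$.

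Only indices in $I=\{t:\sum_{t'\ge t}\theta_{t'}\le1\}$ contribute, and $\sum_{t\in I}\theta_{t-1}\le2$. By Cauchy–Schwarz,

$$
\sum_{t\in I}\big(\theta_{t-1}+|\theta_{t-1}'|+|\theta_{t-1}''|\big)=\mathcal O(1),\qquad|P_t'|+|P_t''|=\mathcal O(1)\quad(t\in I).
$$

The product rule gives $|U|+|U'|+|U''|=\mathcal O(A)$. We can thus choose first $\Gamma$ and then $R_0$ to satisfy (3).

The remaining terms are separable over registers, and their Hessians are bounded by (2) and the disjointness of supports. Also, $M/m$ and $M/(M-m)$ are at most $3$. This proves the smoothness claims.

Finally, the separable terms of register $t$ vanish at $0$ and are at least $|v_t|^2/2-\Lambda|v_t|\ge-\Lambda^2/2$. Since $\mathrm{Key}+\mathrm{Lock}$ is bounded, $F$ is coercive and its gap is $\mathcal O(T)$. ∎

**Lemma 7.** *For good data, $|\nabla F|\le1/10$ implies $z_{s_T}(v_T)\ge2$. In particular, such a point determines $s_T$.*

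*Proof.* Call register $t$ *on* if $z_{s_t}(v_t)\ge2$, and *off* otherwise.

*Step 1: all gates are locally constant.* By (3),

$$
v_t=\Lambda\sum_s\omega_{t,s}\,g(z_s)\nabla z_s+e,\qquad|e|<R_0.
$$

If the register is on, then $v_t=\Lambda\nabla z_{s_t}+e$. By (2), $|v_t|\ge5R_0$ and $z_{s_t}=\langle v_t,v_t-e\rangle/\Lambda>2R_0$. Hence $\Theta_{s_t}=1$ nearby, and the other gates vanish.

If $0<z_{s_t}<2$, all other $z_s$ are nonpositive, so all gates vanish nearby.

If $z_{s_t}\le0$, taking the inner product with $v_t$ gives $|v_t|\le|e|<R_0$. Again all gates vanish nearby.

*Step 2: the next lock opens.* Suppose register $T$ is off. Let $t-1$ be the last register that is on, with $t=1$ if there is none. By Step 1, only the $t$-th terms of $\mathrm{Key}$ and $\mathrm{Lock}$ survive nearby, and

$$
\mathrm{Key}=\Gamma\langle\operatorname{clip}(y),w\rangle,\qquad w=(c_t+\sigma G_t)/\sqrt d,\qquad|w|\le2.1.
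$$

The gradient in $y$ and (3) give $|y-\nabla\operatorname{clip}(y)^\top w|\le1/20$. Thus $|y|<3$, and therefore $|y-w|\le1/20$. It follows that $|y-c_t/\sqrt d|\le3/20<1/5$. So, nearby, $\mathrm{Lock}=\phi(\langle u,v_t\rangle)$ with $u=u_{s_t}$.

*Step 3: the open lock turns register $t$ on.* Put $a=\langle u,v_t\rangle$. We now have

$$
v_t=\Lambda\sum_s\omega_{t,s}\,g(z_s)\nabla z_s+\phi'(a)u+e,\qquad|e|\le1/10.
$$

If $z_s>1$ for some $s\ne s_t$, the inner product with $u_s$ gives $1<\langle u_s,v_t\rangle\le3/4+1/10$, which is false. So the sum is either zero or a nonnegative multiple of $5u-4v_t/|v_t|$.

Projecting orthogonally to $u$ shows that the orthogonal component of $v_t$ has norm at most $1/10$. Projecting on $u$ gives $a\ge\phi'(a)-1/10$, which forces $a\ge2.9$. Then $z_{s_t}(v_t)\ge a-4/10>2$, although register $t$ is off. ∎

**Passing to matrices.** Take $E$ from Lemma 1 with $n=Tk+d$. By duality, its adjoint satisfies $|E^*x|\le\|x\|$, and $E^*$ is onto. Set

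$$
f_i(x)=\frac{L\lambda^2}{C_0}F_i(E^*x/\lambda),\qquad\lambda=\frac{20C_0\varepsilon}L.\tag{4}
$$

For good data, Lemma 6 gives smoothness constants $L$ and $\kappa L\le L_*$, and a gap of at most $L\lambda^2T\le\Delta$. So the instance is admissible. Moreover, $\|\nabla f(x)\|_*\ge10\varepsilon\,|\nabla F(E^*x/\lambda)|$.

By Lemma 7, the protocol yields a guess $\hat s$ that equals $s_T$ with probability at least $0.65\cdot0.98>0.6$. Fix a value of the random string for which this still holds. The protocol is now deterministic, and

$$
\Pr\nolimits_\mu[\hat s=s_T]\ge0.6.\tag{5}
$$

From here on, we do not condition on the data being good.

#### A.2.3 Every link must be paid for

Let $\nu_t$ be the law obtained from $\mu$ by leaving the single table $\mathsf L_t$ unplanted.

**Lemma 8.** *For each $t\in[T]$, we have $\Pr_{\nu_t}[\hat s=s_T]\le0.04$.*

*Proof.* Let $\nu^0$ leave all tables with index at least $t$ unplanted. Under $\nu^0$, the symbol $s_T$ is independent of the inputs, so the success probability is $1/Q$.

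Starting from $\nu^0$, let $\nu^{\mathsf K}$ plant the tables $\mathsf K_{t'}$ for $t'\ge t$. Let $\nu^{\mathsf L}$ instead plant $\mathsf M_{t'}$ for $t'\ge t$ and $\mathsf L_{t'}$ for $t'>t$. Doing both gives $\nu_t$. All distances below refer to the law of $(h,\Pi)$.

By the rectangle property, the likelihood ratio of $\nu_t$ to $\nu^0$ is the product of the ratios of $\nu^{\mathsf K}$ and $\nu^{\mathsf L}$ to $\nu^0$. Total variation is the $\nu^0$-expectation of $(1-\text{ratio})_+$. Since $(1-pq)_+\le(1-p)_++(1-q)_+$ for $p,q\ge0$,

$$
\mathrm{TV}(\nu_t,\nu^0)\le\mathrm{TV}(\nu^{\mathsf K},\nu^0)+\mathrm{TV}(\nu^{\mathsf L},\nu^0).
$$

Pass from $\nu^0$ to $\nu^{\mathsf K}$ one table at a time. Before $\mathsf K_{t'}$ is planted, the pair $(s_{t'},c_{t'+1})$ is independent of the inputs and of the rest of $h$. It has the law of a table entry. Lemma 5, applied conditionally on the rest of $h$, bounds this step by $\sqrt{B/N}$.

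To reach $\nu^{\mathsf L}$, first plant the mark tables. Each costs $\sqrt{B/N}$ for the same reason. Then plant the lock tables. Before $\mathsf L_{t'}$ is planted, $c_{t'}$ is independent of the inputs and of the rest of $h$. Given the rest of $h$, the pair $(c_{t'},s_{t'})$ has density at most $Q$ relative to the law of an entry. By Lemma 5, this step costs at most $Q\sqrt{B/J}$.

The success probability under $\nu_t$ is thus at most $1/Q+2T\sqrt{B/N}+TQ\sqrt{B/J}\le0.04$. ∎

**Lemma 9.** *For each $t\in[T]$, we have $\mathbb E_\mu\big|\mathbb E_\mu[G_t\mid h,\Pi]\big|^2\ge\sigma^2\alpha/128$.*

*Proof.* Let $h'$ be $h$ without $c_t$. The functions below depend on $h'$, which we suppress. For a prefix $\pi$, let $\mathcal A_\pi$ be the event that the key holders' inputs are consistent with $\pi$. Define

$$
p_\pi(c)=\frac{\Pr[\mathcal A_\pi\mid h',\,c_t=c]}{\Pr[\mathcal A_\pi\mid h']}.
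$$

This function is the same under $\mu$ and $\nu_t$. The shares depend on $(c_t,G_t)$ only through $c_t+\sigma G_t$, so $p_\pi$ has the form required in Lemma 4.

Under $\nu_t$, the lock holders' input does not involve $c_t$. Hence $p_\pi\gamma$ is the conditional law of $c_t$ given $h'$ and $\Pi_l=\pi$.

Under $\mu$, the two groups are independent given $h$. The identity $\sigma\nabla_c\,\mathbb E\,\varphi(c+\sigma G)=\mathbb E[G\,\varphi(c+\sigma G)]$ therefore gives

$$
\mathbb E_\mu[G_t\mid h,\Pi_l]=\sigma\nabla\ln p_{\Pi_l}(c_t).\tag{6}
$$

Say that a *crossing* occurs if $p_{\Pi_l}(c_t)>e^\alpha$ for some $l$. Let $\tau$ be the first such $l$, and let $\tau=B$ if there is none.

*Step 1: the two laws nearly agree until time $\tau$.* Let $q_\pi$ be the factor of Lemma 5 for the table $\mathsf L_t$, under $\nu_t$ and given $h'$. The likelihood ratio of $\mu$ to $\nu_t$ for $(h,\Pi_\tau)$ is $q_{\Pi_\tau}(c_t,s_t)$.

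A crossing can happen only on a key holder's bit, and such a bit leaves $q_\pi$ unchanged. So there is always an $l\in\{\tau-1,\tau\}$ with $q_{\Pi_l}=q_{\Pi_\tau}$ and $p_{\Pi_l}(c_t)\le e^\alpha$. By Lemma 5, the total variation distance between the two laws of $(h,\Pi_\tau)$ is at most

$$
\sum_{l=0}^B\mathbb E_{\nu_t}\Big[\big(1-q_{\Pi_l}(c_t,s_t)\big)_+\mathbf1\{p_{\Pi_l}(c_t)\le e^\alpha\}\Big]\le(B+1)\,e^\alpha Q\sqrt{B/J}.
$$

This is negligible, because $e^\alpha/\sqrt J\le e^{-3d/400}$.

*Step 2: a steep crossing is likely.* Consider two events, both determined by $(h,\Pi_\tau)$:

- there is no crossing, and $\hat s=s_T$;
- there is a crossing, and $|\nabla\ln p_{\Pi_\tau}(c_t)|\le\sqrt\alpha/8$.

Under $\nu_t$, the first has probability at most $0.04$ by Lemma 8. The second has negligible probability, by Lemma 4 and a union bound over $l\le B$. By Step 1, their union has probability at most $0.06$ under $\mu$. Comparing with (5), we get

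$$
\Pr\nolimits_\mu\big[|\nabla\ln p_{\Pi_\tau}(c_t)|>\sqrt\alpha/8\big]\ge1/2.
$$

Given $h$, the time $\tau$ is a bounded stopping time, so (6) holds at $l=\tau$. Thus $\mathbb E_\mu|\mathbb E_\mu[G_t\mid h,\Pi_\tau]|^2\ge\sigma^2\alpha/128$. Conditioning on the whole transcript can only increase the left side. ∎

#### A.2.4 Completing the proof

**The second term.** Work under $\mu$. Let $\mathcal W$ collect all random variables of the construction except the noises and masks of the $T$ key entries with centers $c_1,\dots,c_T$. In particular, $\mathcal W$ contains $h$ and the lock holders' input.

Given $\mathcal W$, the key holders face exactly the setting of Lemma 3, with $G=(G_1,\dots,G_T)\in\mathbb R^{Td}$. The lock holders' bits are functions of earlier bits, so we may attribute them to client 1. By Jensen's inequality and Lemma 9,

$$
\mathbb E\big|\mathbb E[G\mid\mathcal W,\Pi]\big|^2\ge T\sigma^2\alpha/128=\Omega(TD).
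$$

Since $M/2\le m\le M$ and $\sqrt M\le\kappa\le M$,

$$
\ln\left(1+\frac{m\kappa^2}{\kappa^2+m^2}\right)\ge\ln\left(1+\frac{\kappa^2}{4M}\right)=\Omega(\ell).
$$

Lemma 3, averaged over $\mathcal W$, now gives $B=\Omega(M\ell TD)$.

**The first term.** Return to the truncated randomized protocol. Take $a_1,\dots,a_M\in\mathbb R^d$ as in Lemma 3, with $m=\kappa=M$. Put

$$
F_i(y)=\tfrac12|y|^2-\langle a_i,y\rangle/\sqrt d,
$$

and pass to matrices by (4), now with $n=d$. All clients have the same Hessian, and $\nabla F(y)=y-G/\sqrt d$.

With probability at least $0.98$, we have $0.99\le|G|/\sqrt d\le1.01$, and the instance is admissible. Fix the random string so that, with probability at least $0.6$, this event holds and $\hat y=E^*\hat x/\lambda$ satisfies $|\hat y-G/\sqrt d|\le1/10$.

Let $Y=\hat y/|\hat y|$, with $Y=0$ if $\hat y=0$. The quantity $\langle Y,G\rangle+|G|$ is always nonnegative, and it is at least $1.9\sqrt d$ on the event above. Since $\mathbb E|G|\le\sqrt d$, we get $\mathbb E\langle Y,G\rangle\ge0.14\sqrt d$. As $Y$ is a function of $\Pi$ with $|Y|\le1$, this implies $\mathbb E|\mathbb E[G\mid\Pi]|^2\ge0.14^2d$. Lemma 3 gives $B=\Omega(MD\log M)$.

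Finally, $B\le100Mb+1$ and $T=\Omega(L\Delta/\varepsilon^2)$, so the two bounds together prove Theorem 2. ∎
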